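# The Cost of Changing Camps in Undirected Networks with Switching Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a bipartite consensus is lost when a prescribed set of agents changes camp. The agents are single integrators on a fixed, connected, undirected weighted graph. They start at bipartite consensus, and the edge signs may be switched finitely many times, subject to a minimum dwell time and with no deadline. For every such graph, set of agents and dwell time, we show that the least relative loss of amplitude equals, up to universal constant factors, the value of a semidefinite program built from the spectral bands of the Laplacian. In particular, a closed loop of sign changes can reverse the consensus of a large network almost without loss. On a unit-weight path with $N$ agents and dwell time $\tau$, the least loss for a reversal has order $1/\log(2+N^2/(1+\tau))$. Without a dwell-time constraint, it has order at least $1/\log N$ on every unit-weight graph, and at most $1/\log\log N$ on unit-weight planar graphs of bounded degree. Both orders are attained by trees.

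## I. Introduction

Signed graphs model networks in which some agents cooperate and others compete. On a connected and structurally balanced graph, the protocol of [1] splits the agents into two camps, with limits $\alpha$ and $-\alpha$. For time-varying signs, conditions for agreement in modulus are given in [2], [3].

Sekercioglu, Fontan and Dimarogonas [4] treat sign changes, together with the arrival of agents and edges, as the switches of an open multi-agent system. Under an average dwell-time condition, they show that the last graph decides the camps. Stability over digraphs is studied in [5]. The result of [4] leaves $\alpha$ unspecified. This number depends on the whole switching history, and it measures how far apart the camps end up. Sign changes are used deliberately in [6] to reassign agents between two tasks. That work gives a sufficient condition for a single switch to succeed, in a nonlinear model whose dynamics restore the amplitude. The linear protocol has no such restoring mechanism.

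In this paper, we ask how much amplitude must be lost to move a given set $S$ of agents to the opposite camp by sign changes alone. Moving them all at once retains the fraction $1-2\,\#S/N$. Moving them one by one, and waiting for equilibrium each time, retains $(1-2/N)^{\#S}$, which is about $e^{-2}$ when everyone moves. On many graphs, suitable timing retains a fraction that tends to one.

Our main result gives the optimal loss, up to universal constants, for every fixed connected undirected graph, every $S$ and every minimum dwell time. The lower bound allows arbitrary intermediate signs. The upper bound uses only balanced modes, and each agent of $S$ reverses its edges once. On a vertex-transitive graph, the loss for $S=V$ is inversely proportional to the number of occupied spectral bands. We know of no earlier treatment of this optimization problem.

The proofs rely on parabolic potential theory. The energy in Section IV is a graph version of that of Pierre [7]. A continuous precedent for the role of timing is the observation of Kaufman and Wu that length and caloric measure on a curve $t=f(x)$ can have different null sets; see [8] and the account in [9]. A related logarithmic effect occurs in the pursuit game of [10]. We also use the classical last-exit decomposition, Littlewood–Paley estimates, and Gaussian rounding in the spirit of [11]. The main new step is Theorem 1, which turns a solution of the semidefinite program into a switching schedule with no geometric assumption on the graph.

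*Notation:* Vectors are functions on the node set. Inequalities, products, moduli and positive parts of vectors are taken entrywise. $\|\cdot\|$ is the Euclidean or Frobenius norm. For a matrix $H$, $|H|$ is the vector of the Euclidean norms of its rows. $\#S$ is the cardinality of $S$, and $\mathbf 1_S$ is its indicator. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## II. Preliminaries on Signed Graphs and Spectral Bands

Let $\mathcal G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes and edge weights $\omega_{uv}>0$. A signature $\sigma:E\to\{\pm1\}$ defines the positive semidefinite signed Laplacian
$$(L_\sigma x)(v)=\sum_{u\sim v}\omega_{uv}\big(x(v)-\sigma_{uv}x(u)\big).$$
We write $L$ when all signs are positive. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with orthonormal eigenvectors $\xi_k$.

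A signature is *structurally balanced* (SB) if $\sigma_{uv}=d(u)d(v)$ for some $d\in\{\pm1\}^V$. Then $L_\sigma=DLD$ with $D=\mathrm{diag}(d)$. In this case $\dot x=-L_\sigma x$ conserves $d^\top x$, and $x$ converges to $(d^\top x/N)\,d$ [1].

The matrix $P_t=e^{-tL}$ is symmetric and stochastic, with entries $p_t(u,v)$. We denote by $X_t$ the random walk with these transition probabilities and uniform initial law. For every signature, the entries of $e^{-tL_\sigma}$ are bounded in modulus by those of $P_t$. This follows by expanding $e^{t(aI-L_\sigma)}$ for large $a$.

Fix $\tau\ge0$. If $\tau>0$, let $T_1$ be the least integer power of $4$ with $T_1\ge\tau$. If $\tau=0$, let $T_1$ be any integer power of $4$ with $T_1\le1/\lambda_N$. Put $T_j=4^{j-1}T_1$ for $j\ge0$, and divide the spectrum as follows:

- band $0$ is $(1/T_1,\infty)$;
- band $j$ is $(1/T_{j+1},1/T_j]$, for $1\le j<\infty$;
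- band $\infty$ is $\{0\}$.

Let $\Pi_j$ be the spectral projector of $L$ on band $j$, and let $n_\tau$ be the number of nonzero $\Pi_j$. For finite $i$, set
$$\mathcal D_i(f)^2=f^\top(I-P_{T_i})f=\tfrac12\sum_{u,v}p_{T_i}(u,v)\big(f(u)-f(v)\big)^2 .$$
Since $\lambda T_i>1/4$ on band $i$ and $1-e^{-1/4}>1/5$, we have
$$\|\Pi_if\|^2\le5\,\mathcal D_i(f)^2. \tag{1}$$

**Definition 1.** For $f\in\mathbb R^V$, let
$$\|f\|_*^2=\min\Big\{\sum_j\|H_j\|^2:\ \Pi_jH_j=H_j,\ \ \sum_j|H_j|\ge|f|\Big\},$$
where $j$ runs over all bands and the $H_j$ are real matrices with $N$ rows. For $S\subseteq V$, put $\Lambda_\tau(S)=\|\mathbf 1_S\|_*^2$.

In terms of $Y_j=H_jH_j^\top$, this reads
$$\Lambda_\tau(S)=\min\Big\{\sum_j\operatorname{tr}Y_j:\ Y_j=\Pi_jY_j\Pi_j\succeq0,\ \ \sum_j\sqrt{Y_j(v,v)}\ge1\ \ \forall v\in S\Big\}. \tag{2}$$
The minimum is attained by compactness. Problem (2) is a semidefinite program, because $y^2\le Y_j(v,v)$ is a $2\times2$ linear matrix inequality.

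**Lemma 1.** The function $\|\cdot\|_*$ is a norm, is monotone in $|f|$, and satisfies
$$n_\tau^{-1/2}\|f\|\le\|f\|_*\le\|f\|,\qquad \Lambda_\tau(\{|f|\ge s\})\le\|f\|_*^2/s^2\quad(s>0).$$

*Proof.* Monotonicity and homogeneity are immediate, and they give the last inequality. The choice $H_j=\Pi_jf$ gives $\|f\|_*\le\|f\|$. Every feasible family satisfies $\|f\|\le\sum_j\|H_j\|$, so Cauchy–Schwarz gives the lower bound. If $(H_j)$ and $(H'_j)$ are feasible for $f$ and $f'$, then the block matrices $[\,s^{-1/2}H_j,\ (1-s)^{-1/2}H_j'\,]$ are feasible for $f+f'$. Optimizing over $s\in(0,1)$ proves the triangle inequality. ∎

## III. Model and Problem Formulation

We consider the closed loop of [4], with the gain absorbed in the weights:
$$\dot x=-L_{\sigma(t)}x. \tag{3}$$

**Assumption 1.** The graph $\mathcal G$ and its weights are fixed. The signature is piecewise constant, with finitely many switching instants $0\le s_1<\dots<s_m$ that satisfy $s_{l+1}-s_l\ge\tau$. Any number of signs may change at one instant.

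**Assumption 2.** Before the first switch, all signs are positive and $x=\mathbf 1$.

Any nonzero bipartite consensus on an SB graph reduces to Assumption 2 by scaling and a gauge transformation.

Let $S\subseteq V$ be nonempty and put $d_S=\mathbf 1-2\cdot\mathbf 1_S$. A signal satisfying both assumptions is *admissible for $S$* if its last signature is $\sigma_{uv}=d_S(u)d_S(v)$. Then $x(t)\to\alpha d_S$ for some $\alpha\in[-1,1]$. When $\alpha>0$, exactly the agents of $S$ have changed sign.

**Definition 2.** The *least loss* for $S$ is $\ell_\tau(S)=1-\sup\alpha$, where the supremum runs over all signals admissible for $S$.

**Remark 1.** For $S=V$, the signs return to their initial values and $x\to-\alpha\mathbf 1$. We call this a *reversal*. For $S\ne V$, the sets $S$ and $V\setminus S$ give the same last graph. If only $|\alpha|$ matters, the least loss is $\min\{\ell_\tau(S),\ell_\tau(V\setminus S)\}$.

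## IV. Capacity Estimates for Switching Schedules

A *schedule* on $S$ assigns a time $t_v\ge0$ to each $v\in S$. We say that $v$ is *hit* if $X_{t_v}=v$. The *capacity* of the schedule is
$$\kappa=N\,\mathbb P(\text{some }v\in S\text{ is hit}).$$
Let $\mathrm{cap}(S)$ be the infimum of $\kappa$ over schedules whose times are multiples of $T_1$. By the union bound, $\mathrm{cap}$ is subadditive and $\mathrm{cap}(S)\le\#S$.

For $\lambda>0$, equip $H^1(\mathbb R)$ with the norm
$$\|\varphi\|_\lambda^2=\tfrac12\int(\lambda\varphi^2+\lambda^{-1}\dot\varphi^2)\,dt .$$
Integration by parts gives
$$\langle\varphi,e^{-\lambda|\cdot-s|}\rangle_\lambda=\varphi(s),\qquad\text{and hence}\qquad|\varphi(s)|\le\|\varphi\|_\lambda. \tag{4}$$
For $U(t,v)=\sum_{k\ge2}u_k(t)\xi_k(v)$, define the energy $\mathcal W(U)=\sum_{k\ge2}\|u_k\|_{\lambda_k}^2$.

**Lemma 2.** For a schedule on $S$ with capacity $\kappa$, the following holds.

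(i) There is $w:S\to[0,1]$ with $\sum_v w(v)=\kappa$ such that
$$U^w(t,v)=\sum_{u\in S}p_{|t-t_u|}(v,u)\,w(u)-\kappa/N$$
satisfies $\mathcal W(U^w)\le2\kappa$ and $U^w(t_v,v)+\kappa/N\ge1$ for all $v\in S$.

(ii) If $U(t_v,v)\ge1$ for all $v\in S$, then $\kappa\le2\mathcal W(U)$.

*Proof.* Let $w(v)$ be the probability that no hit occurs after $t_v$, given $X_{t_v}=v$. At most one hit occurs at any time. Decomposing according to the last hit therefore gives $\sum_v w(v)=\kappa$ and
$$\sum_{u\in S:\ t_u\ge t_v}p_{t_u-t_v}(v,u)\,w(u)=1,\qquad v\in S. \tag{5}$$
This proves the pointwise bound in (i).

The coefficient of $\xi_k$ in $U^w$ is $\sum_uw(u)\xi_k(u)e^{-\lambda_k|t-t_u|}$. By (4), the inner product associated with $\mathcal W$ satisfies
$$\langle U,U^w\rangle_{\mathcal W}=\sum_vw(v)U(t_v,v).$$
Thus $\mathcal W(U^w)\le\sum_{u,v}w(u)w(v)p_{|t_u-t_v|}(u,v)\le2\kappa$, by symmetry and (5). Under the hypothesis of (ii), we get $\kappa\le\langle U,U^w\rangle_{\mathcal W}\le\sqrt{2\kappa\,\mathcal W(U)}$. ∎

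Our schedules are built from one random cut of the graph at each time scale. The next lemma controls the combined effect of all slower cuts on a given scale.

**Lemma 3.** Let $0\le\gamma_m\le g_m$ be vectors indexed by a finite interval of integers. Put $\rho=\sqrt2$ and
$$W_m=\sum_{l\le m}\rho^{l-m}g_l,\qquad F_m=\gamma_m/W_m\in[0,1]^V, \tag{6}$$
with $0/0=0$. Fix two nodes $u,v$ and write $\nabla f=f(u)-f(v)$. Then, for every $j$,
$$\min\{g_j(u),g_j(v)\}\sum_{m>j}|\nabla F_m|\le\sum_l\rho^{l-j}\big(|\nabla g_l|+|\nabla\gamma_l|\big).$$

*Proof.* We may assume that the minimum is positive. Interpolate all $g_l$ and $\gamma_l$ linearly, over a unit interval, between their values at $v$ and at $u$. Along this segment put $Z_m=\sum_{l\le m}\rho^lg_l$ and $F_m=\rho^m\gamma_m/Z_m$. For $m>j$, we have $\rho^m\gamma_m\le Z_m-Z_{m-1}$, so the derivative satisfies
$$|F_m'|\le\frac{\rho^m|\nabla\gamma_m|}{Z_j}+\frac{Z_m-Z_{m-1}}{Z_m^2}\sum_l\rho^l|\nabla g_l| .$$
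Moreover,
$$\sum_{m>j}\frac{Z_m-Z_{m-1}}{Z_m^2}\le\sum_{m>j}\Big(\frac1{Z_{m-1}}-\frac1{Z_m}\Big)\le\frac1{Z_j},$$
and $Z_j\ge\rho^j\min\{g_j(u),g_j(v)\}$. Summing over $m$ and integrating proves the claim. ∎

**Theorem 1.** For every $S\subseteq V$, we have $\mathrm{cap}(S)\le C\Lambda_\tau(S)$.

*Proof.* Let $S\ne\emptyset$, write $\Lambda=\Lambda_\tau(S)$, and let $(H_j)$ be optimal for $\mathbf 1_S$. We schedule part of $S$ at expected cost $C\Lambda$, leaving a set whose expected $\Lambda_\tau$ is at most $\Lambda/2$.

Fix $\delta=1/1200$ and an integer $r\ge1$, to be chosen in Step 5. Until that choice, constants do not depend on $r$. Let $J$ be the set of integers $j>r$ that do not exceed the largest finite index of a nonzero projector. Sums over $j,l,m$ run over $J$ unless stated otherwise.

*Step 1: A random schedule.* Take independent standard Gaussian vectors $\zeta_j$, and put
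$$h_j=(I-P_{T_j})^{-1}H_j\zeta_j,\qquad g_j=h_j^+,\qquad a_j=(I-P_{T_j})g_j,\qquad\gamma_j=a_j^+ .$$
The inverse is taken on the range of $\Pi_j$, where its norm is at most $5$. Hence $\eta^2:=\sum_j\|h_j\|^2$ satisfies $\mathbb E\eta^2\le25\Lambda$.

We have $H_j\zeta_j=a_j-(I-P_{T_j})(-h_j)^+$, and the two terms on the right have the same law. Therefore
$$\mathbb E|a_j|\ge\tfrac12\sqrt{2/\pi}\,|H_j|\ge\tfrac13|H_j|. \tag{7}$$
Neither taking positive parts nor applying $I-P_{T_l}$ increases $\mathcal D_i$. Since $h_l$ lies in band $l$,
$$\mathcal D_i(\gamma_l)\le\mathcal D_i(a_l)\le\mathcal D_i(g_l)\le\mathcal D_i(h_l)\le\min\{1,2^{i-l}\}\|h_l\|. \tag{8}$$

As $0\le\gamma_j\le g_j$, we may define $W_j$ and $F_j$ by (6). Let $\theta_j$ be independent and uniform on $[0,1]$, independent of $\zeta=(\zeta_j)$. Set
$$b_j(v)=\mathbf 1\{\theta_j<F_j(v)\},\qquad t_v=\sum_jb_j(v)T_j .$$
Note that $b_ja_j=b_j\gamma_j$.

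Let $\mathcal B_j$ be the partition of $V$ according to the values of $(b_m)_{m>j}$. For $B\in\mathcal B_j$, let $t_{j,B}$ be the value of $\sum_{m>j}b_mT_m$ on $B$. For fixed $j$, these numbers are distinct multiples of $4T_j$, and
$$t_v\in t_{j,B}+b_j(v)T_j+[0,T_j/3],\qquad v\in B. \tag{9}$$

*Step 2: A test function.* For $B\in\mathcal B_j$, put $G_{j,B}=(I-P_{T_j})(g_j\mathbf 1_B)$. Because $g_j\ge0$,
$$G_{j,B}(v)\ge a_j(v),\qquad v\in B. \tag{10}$$
Fix a Lipschitz function $\phi$ that equals $1$ on $[1,4/3]$ and vanishes outside $(1/3,2)$. Define
$$U(t,\cdot)=\sum_j\sum_{B\in\mathcal B_j}\phi\Big(\frac{t-t_{j,B}}{T_j}\Big)\sum_{j-r\le i<\infty}\Pi_iG_{j,B}.$$
By (9), $\phi((t_v-t_{j,B})/T_j)=b_j(v)\mathbf 1_B(v)$. Since $\Pi_\infty G_{j,B}=0$, inequality (10) yields
$$U(t_v,v)\ge\sum_jb_j(v)\gamma_j(v)-R(v), \tag{11}$$
where
$$R=\sum_j\ \sum_{0\le i<j-r}\Big(\sum_{B\in\mathcal B_j}|\Pi_iG_{j,B}|^2\Big)^{1/2}.$$

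*Step 3: The energy of $U$.* Let $\lambda_k>0$ lie in band $i$. Only levels $j\le i+r$ contribute to the coefficient $u_k$. If there is such a level, then $i\ge1$, so $s:=\lambda_kT_j\le4^{j-i}$.

For fixed $j$, the translates of $\phi$ have disjoint supports. The contribution of level $j$ therefore has squared $\|\cdot\|_{\lambda_k}$-norm at most
$$C(s+s^{-1})(1-e^{-s})^2\sum_B\big(\xi_k^\top(g_j\mathbf 1_B)\big)^2\le C4^{j-i}\sum_B\big(\xi_k^\top(g_j\mathbf 1_B)\big)^2,$$
where we used $(s+s^{-1})(1-e^{-s})^2\le2s$. Apply the triangle and Cauchy–Schwarz inequalities in $j$, and then sum over $k$. This gives
$$\mathcal W(U)\le C4^r\sum_j\sum_B\|g_j\mathbf 1_B\|^2\le C4^r\eta^2. \tag{12}$$

*Step 4: The remainder $R$.* Let $0\le i<j$. By (1),
$$\sum_B\|\Pi_iG_{j,B}\|^2\le5\sum_B\mathcal D_i(g_j\mathbf 1_B)^2=5\,\mathcal D_i(g_j)^2+5{\sum_{u,v}}'p_{T_i}(u,v)g_j(u)g_j(v).$$
The primed sum runs over ordered pairs in different cells of $\mathcal B_j$. Given $\zeta$, a pair lies in different cells with probability at most $\sum_{m>j}|\nabla F_m|$. By Lemma 3, Cauchy–Schwarz and (8), the conditional expectation of the primed sum is at most
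$$\begin{aligned}
&\sum_l\rho^{l-j}\sum_{u,v}p_{T_i}(u,v)\max\{g_j(u),g_j(v)\}\big(|\nabla g_l|+|\nabla\gamma_l|\big)\\
&\qquad\le C\|h_j\|\sum_l\rho^{l-j}\min\{1,2^{i-l}\}\|h_l\|=C\rho^{i-j}\|h_j\|\,\beta_i .
\end{aligned}$$
Here $\beta_i=\sum_l\rho^{-|l-i|}\|h_l\|$, and $\sum_i\beta_i^2\le C\eta^2$ by Young's inequality. Also, $\mathcal D_i(g_j)^2\le4^{i-j}\|h_j\|^2$.

Write $R=\sum_{q>r}R_q$, where $R_q$ collects the terms with $j-i=q$. The matrices with columns $(\Pi_iG_{i+q,B})_B$ are feasible for $R_q$ in Definition 1. Hence
$$\mathbb E\big[\|R_q\|_*^2\mid\zeta\big]\le C4^{-q}\eta^2+C\rho^{-q}\sum_i\beta_i\|h_{i+q}\|\le C\rho^{-q}\eta^2 .$$
Minkowski's inequality now gives
$$\big(\mathbb E\|R\|_*^2\big)^{1/2}\le C2^{-r/4}\sqrt\Lambda. \tag{13}$$

*Step 5: Decomposition of $S$.* Distinguishing the cases $F_j\le\delta$ and $F_j>\delta$ shows that $\gamma_j\le\delta W_j+F_j\gamma_j/\delta$. We also have $\sum_jW_j\le4\sum_j|h_j|$ and $|a_j|=2\gamma_j-a_j$. Combining these facts with the feasibility of $(H_j)$, (7) and (11), we obtain
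$$1\le\frac6\delta\,U(t_v,v)+f(v)+e(v),\qquad v\in S, \tag{14}$$
where
$$\begin{aligned}
f&=\sum_{j\notin J}|H_j|+3\sum_j\big(\mathbb E|a_j|-|a_j|\big)-3\sum_ja_j+\frac6\delta\sum_j(F_j-b_j)\gamma_j,\\
e&=24\delta\sum_j|h_j|+\frac6\delta R .
\end{aligned}$$

We bound the four sums in $f$ in turn.

- The first has at most $r+2$ nonzero terms, so its squared norm is at most $(r+2)\Lambda$.
- The second has independent centered terms, so its mean squared norm is at most $\mathbb E\eta^2$.
- For the third, $\Pi_\infty a_j=0$ and $\|\Pi_ia_j\|\le C2^{-|i-j|}\|h_j\|$. For $i\le j$ this follows from (1) and (8). For $i>j$ it follows from $1-e^{-\lambda T_j}\le4^{j-i}$ on band $i$. Young's inequality gives $\|\sum_ja_j\|^2\le C\eta^2$.
- Given $\zeta$, the fourth has independent centered terms, so its mean squared norm is at most $\mathbb E\eta^2$.

Thus $\mathbb E\|f\|^2\le Cr\Lambda$.

Next, $\|\sum_j|h_j|\|_*\le\eta$ by Definition 1. By (13), we can fix a universal $r$ such that
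$$(\mathbb E\|e\|_*^2)^{1/2}\le\big(120\delta+\tfrac1{10}\big)\sqrt\Lambda=\tfrac15\sqrt\Lambda .$$
Let $S_1,S_2,S_3$ be the subsets of $S$ on which the first, second and third term of (14), respectively, is at least $1/3$. They cover $S$. Lemma 2(ii) with (12), the bound on $f$, and Lemma 1 give, respectively,
$$\mathbb E\,\mathrm{cap}(S_1)\le C\Lambda,\qquad\mathbb E\,\mathrm{cap}(S_2)\le9\,\mathbb E\|f\|^2\le C\Lambda,\qquad\mathbb E\Lambda_\tau(S_3)\le\tfrac9{25}\Lambda .$$

Finally, let $K$ be the maximum of $\mathrm{cap}(A)/\Lambda_\tau(A)$ over nonempty $A\subseteq V$. It is finite by Lemma 1. Subadditivity gives $\mathrm{cap}(S)\le(C+K/2)\Lambda$. Taking for $S$ a maximizer yields $K\le2C$. ∎

## V. The Least Loss under Sign Switching

We can now state the main result.

**Theorem 2.** Consider (3) under Assumptions 1 and 2. For every connected undirected weighted graph, every nonempty $S\subseteq V$ and every $\tau\ge0$,
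$$\frac1{338}\,\frac{\Lambda_\tau(S)}N\ \le\ \ell_\tau(S)\ \le\ C\,\frac{\Lambda_\tau(S)}N . \tag{15}$$
The upper bound is achieved by a signal whose modes are all SB, and in which each agent of $S$ reverses the signs of its edges exactly once.

*Proof. Upper bound.* Take a schedule on $S$ whose times are multiples of $T_1\ge\tau$. Let $d_t(v)=-1$ if $v\in S$ and $t\ge t_v$, and let $d_t(v)=1$ otherwise. The signal $\sigma_{uv}(t)=d_t(u)d_t(v)$ is admissible for $S$.

The vector $z=\mathrm{diag}(d_t)x$ starts at $\mathbf 1$ and obeys $\dot z=-Lz$, except that its entry at $v$ changes sign at time $t_v$. Expanding the resulting matrix product gives
$$\alpha=\tfrac1N\mathbf 1^\top z(\infty)=\mathbb E\,(-1)^{\text{number of hits}}\ge1-2\kappa/N. \tag{16}$$
Theorem 1 provides a schedule with $\kappa\le C\Lambda_\tau(S)$.

*Lower bound.* Take any admissible signal and put $\varepsilon=1-\alpha$. Since $\Lambda_\tau(S)\le N$, we may assume $\alpha>0$. Add an instant $s_{m+1}>s_m+\tau$ at which $x$ is negative on $S$, and write $x_l=x(s_l)$. Then $x_1=\mathbf 1$ and $d_S^\top x_{m+1}=N\alpha$.

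Let $S'$ be the set of $v\in S$ such that $|x_l(v)|\le1/2$ for some $l$, and choose $t_v=s_l$ for one such $l$. Let $\kappa$ be the capacity of this schedule on $S'$. We claim that
$$\#(S\setminus S')\le2N\varepsilon,\qquad\kappa\le2N\varepsilon. \tag{17}$$

We have $x_{l+1}=A_lx_l$ with $0\preceq A_l\preceq I$, so $(I-A_l)^2\preceq I-A_l^2$. It follows that
$$\sum_l\|x_{l+1}-x_l\|^2\le N-\|x_{m+1}\|^2\le N(1-\alpha^2)\le2N\varepsilon .$$
Each node of $S\setminus S'$ passes from above $1/2$ to below $-1/2$ in one step, so it contributes at least $1$ to this sum. This proves the first part of (17).

The vectors $y_l=\mathbf 1-|x_l|$ are nonnegative and satisfy $y_{l+1}\ge P_{s_{l+1}-s_l}y_l$. By reversibility, $y_l(X_{s_l})$, read in the order $l=m+1,\dots,1$, is a nonnegative supermartingale. Its initial mean is $1-\mathbf 1^\top|x_{m+1}|/N\le\varepsilon$. A hit forces it to reach $1/2$. The maximal inequality gives the second part of (17).

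Now apply Lemma 2(i) to $S'$, and split $U^w$ into bands. For $1\le j<\infty$, regard the $N$ functions $t\mapsto(\Pi_jU^w)(t,v)$ as vectors of $(H^1(\mathbb R),\|\cdot\|_{1/T_j})$. Their coordinates in an orthonormal basis of their span form the rows of a matrix $H_j=\Pi_jH_j$. For $\lambda$ in band $j$, we have $\|\cdot\|_{1/T_j}^2\le4\|\cdot\|_\lambda^2$. Together with (4), this gives
$$|(\Pi_jU^w)(t_v,v)|\le|H_j|(v),\qquad\sum_{1\le j<\infty}\|H_j\|^2\le4\mathcal W(U^w)\le8\kappa .$$
Put also $H_\infty=(\kappa/N)\mathbf 1$, so that $\|H_\infty\|^2\le\kappa$.

The contribution of band $0$ is
$$f_0(v)=\mathbf 1_{S'}(v)\sum_{u\in S'}\big(\Pi_0P_{|t_u-t_v|}\big)(v,u)\,w(u).$$
It vanishes if $\tau=0$. If $\tau>0$, group the nodes of $S'$ by their times $s_l$. Since $T_1<4\tau$, the $(l,l')$ block of the matrix acting on $w$ has operator norm at most $e^{-|l-l'|/4}$. As $\sum_{q\in\mathbb Z}e^{-|q|/4}<9$, we obtain $\|f_0\|\le9\|w\|\le9\sqrt\kappa$.

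By Lemma 2(i), $\mathbf 1_{S'}\le|f_0|+\sum_{1\le j\le\infty}|H_j|$. Lemma 1 then gives $\|\mathbf 1_{S'}\|_*\le12\sqrt\kappa$. With (17), we conclude that $\|\mathbf 1_S\|_*\le13\sqrt{2N\varepsilon}$, which is the lower bound in (15). ∎

Thus unbalanced modes and repeated sign changes reduce the loss by at most a universal factor. For symmetric networks, the program (2) can be solved exactly.

**Corollary 1.** Under Assumptions 1 and 2, the following holds.

(i) For every nonempty $S$,
$$\frac{\#S}{338\,N\,n_\tau}\le\ell_\tau(S)\le\frac{2\,\#S}N .$$

(ii) If the weighted graph is vertex-transitive, then $\Lambda_\tau(V)=N/n_\tau$, and so $\ell_\tau(V)\asymp1/n_\tau$.

(iii) If all weights equal one, then $\ell_\tau(S)\ge c\,\#S/(N\log N)$.

*Proof.* Item (i) follows from Lemma 1, (15) and (16). In (ii), each nonzero $\Pi_j$ has a constant diagonal $\pi_j>0$. The matrices $H_j=\Pi_j/(n_\tau\sqrt{\pi_j})$ satisfy $|H_j|=\mathbf 1/n_\tau$, so they attain the lower bound of Lemma 1. For (iii), the standard bounds $\lambda_2\ge N^{-2}$ and $\lambda_N\le N$ give $n_\tau\le C\log N$. ∎

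**Remark 2.** If $\tau>1/(4\lambda_2)$, then $n_\tau\le3$ and $\ell_\tau(S)\asymp\#S/N$. On a tree, the threshold in [4, Theorem 4] equals $\ln(2\lambda_N/\lambda_2)/(2\lambda_2)$, which exceeds $1/(4\lambda_2)$. Imposing that threshold as a minimum dwell time therefore makes every reversal lose a fixed fraction of the amplitude.

For planar networks, no symmetry is needed. We use the following result of Lipton and Tarjan [12]: for $1\le r\le N$, one can delete at most $CN/\sqrt r$ nodes from a planar graph with $N$ nodes so that every remaining component has at most $r$ nodes.

**Theorem 3.** Let $\mathcal G$ be a connected planar graph with unit weights, $N\ge3$ nodes and maximum degree at most $\Delta$. Then $\ell_0(S)\le C_\Delta/\log\log N$ for every nonempty $S$, where $C_\Delta$ depends only on $\Delta$.

*Proof.* Let $\Pi$ be the spectral projector of $L$ on $(0,b]$, and put $f=\Pi\mathbf 1_{\{v\}}$. Then $f(v)=\|f\|^2=\Pi(v,v)$. Since $f\perp\mathbf 1$, a simple path joins $v$ to a node where $f\le0$. Summing the increments of $f|f|$ along this path and using Cauchy–Schwarz gives
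$$f(v)^2\le2\|f\|\sqrt{f^\top Lf}\le2\sqrt b\,\|f\|^2 .$$
Hence $L$ has at most $1+2N\sqrt b$ eigenvalues in $[0,b]$.

For $1\le r\le\sqrt N$, partition $V$ into the components given by [12] and the deleted singletons. Let $M_r$ have the indicators of the parts as its columns. Then
$$|M_r|=\mathbf 1,\qquad M_rM_r^\top\preceq rI,\qquad\operatorname{tr}(M_r^\top LM_r)\le C\Delta N/\sqrt r .$$
The spectral part of $M_r$ above $r^{-1/4}$ has squared norm at most $C\Delta Nr^{-1/4}$. Its part in $[0,r^{-4}]$ has squared norm at most $r(1+2N/r^2)\le3N/r$.

Take $r_m=4^{4\cdot16^m}$, and let $q$ be the number of $m\ge0$ with $r_m\le\sqrt N$. The intervals $(r_m^{-4},r_m^{-1/4}]$ are disjoint unions of bands. For each band $j$ in the $m$th interval, put $H_j=\Pi_jM_{r_m}$. Summing the identities $|M_{r_m}|=\mathbf 1$ and applying Lemma 1, we get
$$q\,\|\mathbf 1\|_*\le\sqrt{qN}+C\sqrt{\Delta N}\sum_mr_m^{-1/8}.$$
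Together with $\Lambda_0(V)\le N$, this gives $\Lambda_0(S)\le\Lambda_0(V)\le C_\Delta N/(1+q)$. Since $1+q\ge c\log\log N$, Theorem 2 completes the proof. ∎

## VI. Examples

The first example shows why timing helps. The others evaluate the loss on unit-weight graphs, and show that Corollary 1(iii) and Theorem 3 are sharp in order.

*A. Nested communities.* Suppose that a schedule on all nodes of a network achieves the value $\alpha$. Join two copies of the network by an edge of small weight. Run the schedule in the first copy, wait for the whole network to mix, and then run it in the second. By (16), the new value can be made arbitrarily close to $((1+\alpha)/2)^2$.

Starting from a single node, where (16) gives $-1$, we obtain the values $0,\ 1/4,\ 25/64,\dots$. The loss follows the recursion $\varepsilon\mapsto\varepsilon-\varepsilon^2/4$, so it is asymptotic to $4/q$ after $q$ doublings. Each additional time scale lowers the loss.

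*B. Complete graphs, expanders and hypercubes.* If $\lambda_N/\lambda_2$ is bounded, so is $n_\tau$, and a reversal loses a fixed fraction under any timing. The hypercube with $N=2^d\ge4$ nodes has eigenvalues $0,2,\dots,2d$. Hence $n_0\asymp\log d$, and $\ell_0(V)\asymp1/\log\log N$.

*C. Paths.* On the path with $N$ nodes, for every $\tau\ge0$,
$$\ell_\tau(V)\asymp\frac1Q,\qquad Q=\log\Big(2+\frac{N^2}{1+\tau}\Big). \tag{18}$$
Indeed, the vectors $\psi_k(v)=\cos(\pi k(v-\frac12)/N)$, for $1\le k<N$, are eigenvectors with eigenvalues $\mu_k=4\sin^2(\pi k/2N)\asymp k^2/N^2$. Thus $n_\tau\le CQ$, which gives the lower bound.

For the upper bound, let $q$ be the number of $m\ge0$ with $2^m<N$ and $\mu_{2^m}\le1/T_1$. Then $1+q\ge cQ$. We have $\mu_{2k}\ge2\mu_k$ whenever $2k<N$. Hence the vectors $\psi_{2^m}$ with even $m<q$ lie in distinct bands, and so do those with odd $m<q$. Since $|\cos\theta|+|\cos2\theta|\ge1/2$,
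$$\tfrac12\lfloor q/2\rfloor\,\|\mathbf 1\|_*\le\Big\|\sum_{m<q}|\psi_{2^m}|\Big\|_*\le2\sqrt{qN}.$$
With $\Lambda_\tau(V)\le N$, this gives $\Lambda_\tau(V)\le CN/(1+q)$ and proves (18). In particular, the least loss for reversing a path tends to zero if and only if $\tau=o(N^2)$.

*D. Trees with loss of order $1/\log\log N$.* Let $\mathcal T_0$ be a single node, counted as a leaf. Given the rooted tree $\mathcal T_{j-1}$ with $m_{j-1}$ leaves, put $k_j=1+\lfloor\frac12\log_2m_{j-1}\rfloor$. To form $\mathcal T_j$, take a complete binary tree of depth $k_j$. Join each of its leaves, by a path of length $k_j2^{k_j}$, to the root of a separate copy of $\mathcal T_{j-1}$.

The degrees are at most three, and $m_j=2^{k_j}m_{j-1}\ge\max\{2m_{j-1},m_{j-1}^{3/2}\}$. At step $j$, the ratio of nodes to leaves grows by at most $(k_j2^{k_j}+1)/m_{j-1}$, which is summable. Hence, for $q\ge1$, the leaf set $S$ of $\mathcal T_q$ satisfies $\#S\ge cN$, and $q\le C\log\log N$.

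Fix a leaf $v$, and let $o_j$ be the root of the copy of $\mathcal T_j$ that contains it. The leaves of this copy are symmetric as seen from $o_j$, so $p_t(o_j,v)\le1/m_j$ for all $t$. Let $u$ be a leaf of this copy that lies outside the copy of $\mathcal T_{j-1}$ containing $v$. A walk from $u$ must visit $\{o_{j-1},o_j\}$ in order to reach $v$. By the gambler's ruin formula, it visits $o_{j-1}$ first with probability at most $2^{-k_j}$. The strong Markov property gives
$$p_t(u,v)\le\frac1{m_j}+\frac{2^{-k_j}}{m_{j-1}}=\frac2{m_j}.$$
Thus $\sum_{u\in S}\sup_tp_t(u,v)\le1+2q$. Summing (5) over $S$ shows that every schedule on $S$ has $\kappa\ge\#S/(1+2q)$. By Theorem 1, $\Lambda_0(V)\ge\Lambda_0(S)\ge cN/q$. Theorems 2 and 3 now give $\ell_0(V)\asymp1/\log\log N$.

## VII. Conclusions

On a fixed connected undirected graph, the least amplitude lost when agents at bipartite consensus change camp is determined, up to universal constants, by the program (2). The loss is small when the moving agents take part in many time scales of the network, and a dwell time merges all faster scales into one. The constants have not been optimized, and the schedules are designed with knowledge of the whole graph. It remains open whether local rules can achieve the same order of loss, and what replaces (2) for digraphs or when agents and edges also arrive, as in [4], [5].

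## References

[1] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, pp. 935–946, 2013.

[2] A. V. Proskurnikov, A. Matveev, and M. Cao, "Opinion dynamics in social networks with hostile camps: Consensus vs. polarization," arXiv:1508.05034, 2015.

[3] Z. Meng, G. Shi, K. H. Johansson, M. Cao, and Y. Hong, "Modulus consensus over networks with antagonistic interactions and switching topologies," arXiv:1402.2766, 2014.

[4] P. Sekercioglu, A. Fontan, and D. V. Dimarogonas, "Stability of open multi-agent systems over dynamic signed graphs," arXiv:2504.21443, 2025.

[5] P. Sekercioglu, A. Fontan, and D. V. Dimarogonas, "Stability of open multi-agent systems over dynamic signed digraphs," arXiv:2602.21738, 2026.

[6] A. Bizyaeva, G. Amorim, M. Santos, A. Franci, and N. E. Leonard, "Switching transformations for decentralized control of opinion patterns in signed networks: Application to dynamic task allocation," arXiv:2203.11703, 2022.

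[7] M. Pierre, "Parabolic capacity and Sobolev spaces," *SIAM J. Math. Anal.*, vol. 14, 1983.

[8] R. Kaufman and J.-M. Wu, "Parabolic potential theory," *J. Differential Equations*, vol. 43, pp. 204–234, 1982.

[9] Y. Heurteaux, "Mesure harmonique et équation de la chaleur," *Ark. Mat.*, vol. 34, pp. 119–139, 1996.

[10] Y. Babichenko, Y. Peres, R. Peretz, P. Sousi, and P. Winkler, "Hunter, Cauchy rabbit, and optimal Kakeya sets," *Trans. Amer. Math. Soc.*, vol. 366, 2014.

[11] M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.

[12] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, vol. 9, pp. 615–627, 1980.
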